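\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\WD}{W^{DRO}}
\newcommand{\WC}{W^{(DRO)*}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Robust Williams--Daly--Zachary Theorem, with a Boundary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the robust Williams--Daly--Zachary theorem of Melo, M\"uller, and Schlotter, in which the social surplus is maximized over a $\phi$-divergence ball of shock distributions. We keep their hypotheses: the nominal distribution has a density, finite means, and full support; the conjugate $\phi^*$ is differentiable, increasing, and strictly convex; and the dual program has a solution. First, we read the dual objective as the surplus of a choice problem with a larger menu, and we obtain the theorem from one directional derivative. No strong duality, interchange, or envelope theorem is invoked. Second, we find that the gradient formula holds under these hypotheses alone, while the formula for the value needs a slack term. This term vanishes at interior dual solutions and can be positive otherwise. Third, we deduce their demand inversion theorem whenever the radius is positive and the robust surplus is finite.
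\end{abstract}

\noindent\textbf{Keywords:} Random utility, social surplus, $\phi$-divergence, demand inversion.

\noindent\textbf{JEL classification:} C25, C61.

\section{Introduction}

In an additive random utility model (RUM), the choice probabilities are the partial derivatives of expected maximum utility. This is the Williams--Daly--Zachary (WDZ) theorem, on which much of welfare analysis and demand inversion in discrete choice is built \citep{McFadden}.

\citet{MMS}, henceforth MMS, extend it to a distributionally robust RUM (DRO-RUM). They maximize the surplus over all shock distributions within a given $\phi$-divergence of a nominal one, and they construct a distribution $G^\star$ from the solution of a dual program in two variables. Their Theorem~1 asserts that (i) the robust surplus equals expected maximum utility under $G^\star$, and (ii) its gradient is the vector of choice probabilities under $G^\star$. Their Theorem~3 uses this to recover mean utilities from market shares.

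The proof in MMS has four stages. Strong Lagrangian duality on a space of densities, together with a theorem on interchanging suprema and integrals, yields the dual program. Strict convexity is invoked to make its solution unique. First-order conditions give $G^\star$. Finally, an envelope argument differentiates the optimal value.

In this paper, we show that the third stage is enough. The first-order conditions say that $G^\star$ lies in the ball. The robust surplus is then caught between the ordinary surplus under $G^\star$ and the dual objective, and at an interior solution the two bounds touch.

\subsection{Contributions}

Our first contribution is the proof itself, in Sections~\ref{s:menu} and~\ref{s:wdz}. It uses the chain rule, monotone convergence, and textbook facts about convex functions on $\RR^n$. It uses neither strict convexity, nor uniqueness of the multipliers, nor any knowledge of how they move with the utilities. These two subsections cover every instance in which Theorem~1 of MMS is true as printed.

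Second, we settle the remaining instances. The dual solution may lie on the edge of the region where the dual objective is finite. Part~(ii) is still true there, but part~(i) needs an explicit slack term, which is positive in Example~\ref{ex:slack}. We handle this case by applying the same first-order conditions with a cap on the likelihood ratio. When the radius is positive and the robust surplus is finite, this also proves strong duality and the existence of multipliers.

Third, under those two conditions and the assumptions of MMS, we give a short proof of their Theorem~3.

\subsection{Related literature}

The closest work is MMS, and we know of no other proof of their theorem. The model, the dual program, the form of $G^\star$, and the evaluation of the dual objective through its first-order conditions all appear there. We use none of their results. \citet{Melo} follows the same Lagrangian route in a rational inattention model with finitely many states.

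A second strand studies the largest expectation of a fixed random variable over a divergence ball; see \citet{BC}, \citet{Shapiro}, \citet{DP}, and \citet{KSW}. Quoting a duality theorem from this literature would shorten the text of MMS, but the argument would still rest on that theorem and would still need the envelope step. For the Kullback--Leibler divergence, the boundary phenomenon and the corresponding value formula are due to \citet[Prop.~3]{BC}.

A third strand treats the WDZ theorem and demand inversion by convex analysis when the shock distribution is fixed \citep{GS,SF,BSF}. Section~\ref{s:inversion} follows their conjugacy argument.

Finally, the individual devices in our proof are classical. Certifying optimality by maximizing a Lagrangian goes back at least to \citet{Everett}. For differentiating the expectation of a convex function, see \citet{Bertsekas}. Deducing differentiability from a bound that touches the value function is the idea of \citet{BS}. Capping likelihood ratios is also familiar; \citet{Li} is a recent instance. What we add is their combination, and a choice of directions along which no extra integrability is needed.

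Section~\ref{s:model} sets up the model, and Section~\ref{s:main} proves the robust WDZ theorem. Section~\ref{s:inversion} turns to demand inversion. Section~\ref{s:examples} has two examples, and Section~\ref{s:final} concludes.

\medskip
\noindent\textbf{Notation.} We write $f^*$ for the convex conjugate of $f$, $\dom f$ for the set where $f<\infty$, and $\Delta$ for the probability simplex in $\RR^{J+1}$. We quote two facts about functions on $\RR^n$ from \citet[Thms.~12.2, 23.4, 23.5, 25.1]{Rockafellar}.
\begin{itemize}
\item[(C1)] If $f$ is closed, proper, and convex, then $f^{**}=f$, and the subgradients of $f^*$ at $z$ are the maximizers of $\langle z,\cdot\rangle-f$.
\item[(C2)] A real-valued convex function has a subgradient at every point. A convex function is differentiable at a point where it is finite if and only if it has exactly one subgradient there, which is then its gradient.
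\end{itemize}

\section{The Distributionally Robust RUM}\label{s:model}

Alternative $j\in\JJ=\{0,1,\dots,J\}$ yields utility $u_j+\eps_j$, where $u\in\RR^{J+1}$ is deterministic and $\eps$ has nominal distribution $F$. Let
\[
H(u,\eps)=\max_{j\in\JJ}\{u_j+\eps_j\}.
\]
We omit the arguments of $H$ when they are clear.

\begin{assumption}\label{a:F}
$F$ does not depend on $u$, has a Lebesgue density and finite means, and has support $\RR^{J+1}$.
\end{assumption}

Thus $H$ is integrable, it exceeds any given level with positive probability, and the best alternative $j^\star=j^\star(u,\eps)$ is almost surely unique.

\subsection{$\phi$-divergences}

As in MMS, $\phi:\RR\to[0,\infty]$ is closed and convex, with $\phi(1)=0$, $\phi(0)<\infty$, and $1$ in the interior of $\dom\phi$. A probability distribution $G\ll F$ has divergence $D_\phi(G\|F)=\EE_F[\phi(dG/dF)]$. We split their second assumption in two, because Section~\ref{s:main} needs only the first half.

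\begin{assumption}\label{a:phi}
(a) $\phi^*$ is differentiable on $\RR$ and $\phi^{*\prime}\ge0$. (b) $\phi^*$ is strictly convex.
\end{assumption}

By (a) and (C1), $\phi^{*\prime}(z)$ is the only maximizer of $t\mapsto zt-\phi(t)$. In particular $\phi^{*\prime}(0)=1$. Moreover $\dom\phi\subseteq[0,\infty)$, since $\phi(t)\ge\sup_{z<0}\{zt-\phi^*(0)\}=\infty$ for $t<0$.

\subsection{The robust surplus and the dual program}

Fix a radius $\rho>0$ and let $\MM_\phi(F)=\{G\ll F:D_\phi(G\|F)\le\rho\}$. The robust surplus is
\begin{equation}\label{e:W}
\WD(u)=\sup_{G\in\MM_\phi(F)}\EE_G[H(u,\eps)],
\end{equation}
where any $G$ that leaves the expectation undefined is ignored. The dual program is
\begin{equation}\label{e:dual}
\inf_{\lambda\ge0,\ \mu\in\RR}\Psi(u,\lambda,\mu),\qquad
\Psi(u,\lambda,\mu)=\lambda\rho+\mu+\lambda\,\EE_F\Big[\phi^*\Big(\frac{H-\mu}{\lambda}\Big)\Big].
\end{equation}
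Formula~\eqref{e:psi} below gives the meaning of $\Psi$ at $\lambda=0$. By a \emph{solution} we mean a minimizer with finite value.\footnote{Two cases that MMS mention have no solution, so their theorem says nothing about them. For the Hellinger and reverse Kullback--Leibler divergences, $\phi^*=\infty$ on a right half-line, and hence $\Psi\equiv\infty$. For $\rho=0$, the proof of Lemma~\ref{l:density} would force the weight \eqref{e:L} to equal $1$ almost surely, whereas Assumption~\ref{a:phi} makes it exceed $1$ on $\{H>\mu\}$.} We do not assume that \eqref{e:W} and \eqref{e:dual} have the same value.

\section{A Proof of the Robust WDZ Theorem}\label{s:main}

\subsection{A larger menu}\label{s:menu}

Let the decision maker choose a weight $t$ as well as an alternative $j$. For $x=(u,\lambda,\mu)$ with $\lambda\ge0$, her best payoff is
\begin{equation}\label{e:psi}
\psi(x,\eps)=\sup_{j\in\JJ,\ t\in\dom\phi}\big\{t(u_j+\eps_j)+\lambda(\rho-\phi(t))+\mu(1-t)\big\}.
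\end{equation}
When $\lambda>0$, the supremum is attained by $j^\star$ and the weight
\begin{equation}\label{e:L}
L_x(\eps)=\phi^{*\prime}\Big(\frac{H-\mu}{\lambda}\Big),
\end{equation}
and it equals $\lambda\rho+\mu+\lambda\phi^*((H-\mu)/\lambda)$. Hence $\Psi(x)=\EE_F[\psi(x,\eps)]$: the dual objective is the surplus of the larger menu. We take this as the definition of $\Psi$ at $\lambda=0$.

Each payoff in \eqref{e:psi} is affine in $x$, so $\psi$ and $\Psi$ are convex in $x$. The weight $t=1$ gives $\psi\ge H$, so $\psi(x,\cdot)$ is integrable whenever $\Psi(x)<\infty$. For $G\in\MM_\phi(F)$, the choice $j=j^\star$, $t=dG/dF$ has expected payoff at least $\EE_G[H]$. Therefore
\begin{equation}\label{e:weak}
\WD(u)\le\Psi(u,\lambda,\mu)\qquad\text{for all }u,\ \lambda\ge0,\ \mu.
\end{equation}

The next lemma is the ordinary WDZ formula for the larger menu.

\begin{lemma}\label{l:slope}
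Under Assumptions \ref{a:F} and \ref{a:phi}(a), let $x=(u,\lambda,\mu)$ satisfy $\lambda>0$ and $\Psi(x)<\infty$. Write $L=L_x$, and let $d=(h,a,b)$ with $\lambda+a\ge0$.
\begin{itemize}
\item[(i)] If $a>0$, then $\Psi(x+d)<\infty$.
\item[(ii)] If $\Psi(x+d)<\infty$, then, with the value $-\infty$ allowed,
\begin{equation}\label{e:slope}
\lim_{s\downarrow0}\frac{\Psi(x+sd)-\Psi(x)}{s}
=\EE_F\big[Lh_{j^\star}+a(\rho-\phi(L))+b(1-L)\big].
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Passing from $x$ to $x+d$ adds $th_j+a(\rho-\phi(t))+b(1-t)$ to the payoff of $(j,t)$. This is at most the finite constant $a\rho+b+a\phi^*((\max_kh_k-b)/a)$.

(ii) Almost surely $j^\star$ is the only best alternative at $u$, so it stays best at $u+sh$ for small $s$. Put $z=(H-\mu)/\lambda$. By the chain rule, the right derivative of $\psi(x+sd,\eps)$ at $s=0$ is
\[
a\rho+b+L(h_{j^\star}-b)-a\big(Lz-\phi^*(z)\big).
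\]
Since $Lz-\phi^*(z)=\phi(L)$, this is the integrand in \eqref{e:slope}. By convexity the difference quotients decrease as $s\downarrow0$, and the quotient at $s=1$ is integrable. Monotone convergence gives \eqref{e:slope}.
\end{proof}

\subsection{The robust distribution and the theorem}\label{s:wdz}

We first apply \eqref{e:slope} in directions that leave $u$ fixed.

\begin{lemma}\label{l:density}
Under Assumptions \ref{a:F} and \ref{a:phi}(a), let $(\lambda^\star,\mu^\star)$ solve \eqref{e:dual} with $\lambda^\star>0$, and put $x^\star=(u,\lambda^\star,\mu^\star)$. Then $dG^\star=L_{x^\star}\,dF$ defines a probability distribution $G^\star\in\MM_\phi(F)$, and
\begin{equation}\label{e:value}
\Psi(x^\star)=\EE_{G^\star}[H]+\sigma,\qquad\text{where }\ \sigma=\lambda^\star\big(\rho-D_\phi(G^\star\|F)\big)\ge0.
\end{equation}
If $\Psi(u,\lambda,\mu)<\infty$ for some $\lambda\in[0,\lambda^\star)$ and some $\mu$, then $\sigma=0$.
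\end{lemma}

\begin{proof}
Write $L=L_{x^\star}$. By optimality, the limit in \eqref{e:slope} is nonnegative when $h=0$. The direction $(0,1,0)$ gives $\EE_F[\phi(L)]\le\rho$. Hence $L$ is integrable, because $0\le L\le\phi(L)+\phi^*(1)$. The directions $(0,1,b)$ now give
\[
\rho-\EE_F[\phi(L)]+b\,(1-\EE_F[L])\ge0\qquad\text{for every }b\in\RR,
\]
so $\EE_F[L]=1$. Thus $G^\star\in\MM_\phi(F)$. Integrating
\[
\psi(x^\star,\eps)=LH+\lambda^\star(\rho-\phi(L))+\mu^\star(1-L)
\]
yields \eqref{e:value}. For the last claim, the direction $(0,\lambda-\lambda^\star,\mu-\mu^\star)$ gives $\EE_F[\phi(L)]\ge\rho$.
\end{proof}

Let $p^\star(u)$ be the vector of choice probabilities under $G^\star$, so that $p_j^\star(u)=G^\star(j^\star=j)$.

\begin{theorem}\label{t:wdz}
Under Assumptions \ref{a:F} and \ref{a:phi}(a), let $(\lambda^\star,\mu^\star)$ solve \eqref{e:dual} with $\lambda^\star>0$, and let $G^\star$ and $\sigma$ be as in Lemma~\ref{l:density}.
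\begin{itemize}
\item[(i)] The robust surplus is
\[
\WD(u)=\EE_{G^\star}\Big[\max_{j\in\JJ}\{u_j+\eps_j\}\Big]+\sigma.
\]
Here $\sigma=0$ unless $\Psi(u,\lambda,\mu)=\infty$ for all $\lambda<\lambda^\star$ and all $\mu$.
\item[(ii)] Whatever the value of $\sigma$, the function $\WD$ is differentiable at $u$, and
\[
\nabla\WD(u)=p^\star(u).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{l:density} and \eqref{e:weak} give
\[
\EE_{G^\star}[H]\le\WD(u)\le\Psi(x^\star)=\EE_{G^\star}[H]+\sigma.
\]
If $\sigma=0$, it follows that $\WD(u)=\Psi(x^\star)$, which is the claim. If $\sigma>0$, the same equality is Proposition~\ref{p:exist} below, whose proof does not use this theorem.

(ii) The function $\WD$ is a supremum of convex functions, so it is convex. It is finite, since $\EE_F[H(v,\eps)]\le\WD(v)\le\Psi(v,\lambda^\star+1,\mu^\star)<\infty$ by Lemma~\ref{l:slope}(i). Let $q$ be a subgradient at $u$. For any $h$ and any $a,s>0$, inequality \eqref{e:weak} and the equality $\WD(u)=\Psi(x^\star)$ give
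\[
s\langle q,h\rangle\le\WD(u+sh)-\WD(u)\le\Psi\big(x^\star+s(h,a,0)\big)-\Psi(x^\star).
\]
Divide by $s$ and let $s\downarrow0$. By Lemma~\ref{l:slope}, $\langle q,h\rangle\le\langle p^\star(u),h\rangle+a\rho$. As $a>0$ and $h$ are arbitrary, $q=p^\star(u)$. Now apply (C2).
\end{proof}

Theorem~1 of MMS is this statement without $\sigma$, under the additional Assumption~\ref{a:phi}(b). The condition $\lambda^\star>0$ is part of their definition of $G^\star$, and we remove it next. Their statement is therefore correct exactly when $\sigma=0$, and in that case its proof is already complete.

\subsection{Boundary solutions and existence}\label{s:boundary}

Let $\beta=\sup\dom\phi>1$. At $\lambda=0$ we have $\psi=\mu+\beta(H-\mu)^+$, so $\Psi$ is finite there only if $\beta<\infty$. In that case we put $L_x=\beta\,\mathbf 1\{H>\mu\}$. \emph{With this weight, Lemmas~\ref{l:slope} and~\ref{l:density} and Theorem~\ref{t:wdz} also hold for $\lambda=0$ and $\lambda^\star=0$, with $\sigma=0$.}

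Only the pointwise derivative in Lemma~\ref{l:slope} has to be checked again. Almost surely $H\ne\mu$, and then the case $a=0$ is immediate. For $a>0$ and small $s$, the difference quotient of $\psi$ equals
\[
Lh_{j^\star}+a\big(\rho-[Lz_s-\phi^*(z_s)]\big)+b(1-L),\qquad z_s=\frac{H-\mu+s(h_{j^\star}-b)}{sa}.
\]
Recall that $0\le\phi^{*\prime}\le\beta$. If $L=\beta$, then $Lz-\phi^*(z)$ is nondecreasing in $z$, and $z_s\to\infty$. If $L=0$, it is nonincreasing, and $z_s\to-\infty$. Either way the square bracket tends to $\sup_z\{Lz-\phi^*(z)\}=\phi(L)$, as required.

\begin{proposition}\label{p:exist}
Under Assumptions \ref{a:F} and \ref{a:phi}(a), if $\rho>0$ and $\WD(u)<\infty$, then \eqref{e:dual} has a solution, and its value is $\WD(u)$.
\end{proposition}

\begin{proof}
For $n\ge2$, let $\phi_n=\phi$ on $[0,n]$ and $\phi_n=\infty$ elsewhere. The only maximizer of $zt-\phi_n(t)$ is $\min\{\phi^{*\prime}(z),n\}$, so $\phi_n$ satisfies Assumption~\ref{a:phi}(a) by (C1) and (C2). Its dual objective $\Psi_n(\lambda,\mu)$ at $u$ arises from \eqref{e:psi} by requiring $t\le n$. This function is finite for all $\lambda\ge0$ and $\mu$. It is lower semicontinuous by Fatou's lemma, and $\Psi_n\uparrow\Psi(u,\cdot,\cdot)$ by monotone convergence.

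Choose $\delta\in(0,1)$ with $\phi(1\pm\delta)\le\rho/2$. The weights $t=1\pm\delta$ give
\[
\Psi_n(\lambda,\mu)\ge\lambda\rho/2+\delta|\mu|-2\,\EE_F|H|,
\]
so $\Psi_n$ has compact sublevel sets and attains its minimum. Since $\Psi_n$ is finite everywhere, Lemma~\ref{l:density} applies with $\sigma=0$. The minimum is thus $\EE_{G_n}[H]$ for some $G_n\in\MM_{\phi_n}(F)\subseteq\MM_\phi(F)$. Hence the nested compact sets $\{\Psi_n\le\WD(u)\}$ are nonempty. At a point common to all of them $\Psi\le\WD(u)$, and \eqref{e:weak} finishes the proof.
\end{proof}

\section{Empirical Content: Robust Demand Inversion}\label{s:inversion}

Following MMS, put $\UU=\{u\in\RR^{J+1}:u_0=0\}$ and
\[
\WC(p)=\sup_{u\in\UU}\{\langle p,u\rangle-\WD(u)\},\qquad p\in\RR^{J+1}.
\]
This function does not depend on $p_0$. Uniqueness of the utilities and of the multipliers both come from one observation: the weight $L_x$ determines $x$.

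\begin{lemma}\label{l:strict}
Under Assumptions \ref{a:F} and \ref{a:phi}, $\Psi$ is strictly convex on the part of $\UU\times[0,\infty)\times\RR$ where it is finite.
\end{lemma}

\begin{proof}
Suppose that $\Psi$ is finite and affine on the segment from $x=(u,\lambda,\mu)$ to $x'=(u',\lambda',\mu')$. Then, almost surely, the value of $\psi$ at the midpoint is the average of its values at the ends. Payoffs are affine in $x$, so a pair $(j,t)$ that is optimal at the midpoint is optimal at both ends. (If $\lambda=\lambda'=0$, drop the term in $\lambda$ and let $t$ range over $[0,\beta]$.) The optimal weight is almost surely unique, so $L_x=L_{x'}$ almost surely.

Since $\phi^{*\prime}$ is strictly increasing and $\phi^{*\prime}(0)=1$,
\[
\{L_x\le1\}=\{H\le\mu\}=\{\eps:\eps_j\le\mu-u_j\text{ for all }j\}.
\]
By full support, two distinct orthants of this form differ on a set of positive probability. Hence $\mu-u_j=\mu'-u'_j$ for all $j$. Taking $j=0$ gives $\mu=\mu'$, and then $u=u'$. On $\{H>\mu\}$ the weight is strictly decreasing in $\lambda\in[0,\infty)$, so $\lambda=\lambda'$.
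\end{proof}

\begin{theorem}\label{t:inv}
Under Assumptions \ref{a:F} and \ref{a:phi}, suppose that $\rho>0$ and that $\WD$ is finite. For $p\in\Delta$ and $u\in\UU$, these three conditions are equivalent:
\begin{itemize}
\item[(i)] $p=\nabla\WD(u)$.
\item[(ii)] $\WC$ is differentiable at $p$, and $u=\nabla\WC(p)$.
\item[(iii)] For some $(\lambda^\star,\mu^\star)$, the triple $(u,\lambda^\star,\mu^\star)$ is the only solution of the strictly convex program
\begin{equation}\label{e:joint}
-\WC(p)=\inf_{v\in\UU,\ \lambda\ge0,\ \mu\in\RR}\{\Psi(v,\lambda,\mu)-\langle p,v\rangle\}.
\end{equation}
\end{itemize}
Such a vector $u$ exists if and only if every $p_j$ is positive, and it is then unique.
\end{theorem}

\begin{proof}
Let $S$ be the set of minimizers of $\WD-\langle p,\cdot\rangle$ on $\UU$. We show that each condition means $u\in S$.

By Proposition~\ref{p:exist}, $\WD(v)=\min_{\lambda,\mu}\Psi(v,\lambda,\mu)$. This gives the equality in \eqref{e:joint} and shows that $S$ consists of the first components of its solutions. By Lemma~\ref{l:strict} there is at most one solution. Hence (iii) means $u\in S$, and $S$ has at most one point.

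By (C1), $S$ is the subdifferential of $\WC$ at $p$. So (ii) means $u\in S$, by (C2).

By Theorem~\ref{t:wdz} and Section~\ref{s:boundary}, $\WD$ is differentiable everywhere, with gradient $p^\star$. Thus $u\in S$ if and only if $p_j=p_j^\star(u)$ for all $j\ge1$. Both vectors sum to one, so this is (i).

If every $p_j$ is positive, then for $v\in\UU$,
\[
\WD(v)-\langle p,v\rangle-\min_j\EE_F[\eps_j]\ \ge\ \sum_jp_j\big(\max_kv_k-v_j\big)\ \ge\ \big(\min_jp_j\big)\max_j|v_j|,
\]
so $S$ is nonempty. Conversely, $p_j^\star(u)>0$ for every $u$ and $j$, because $L_{x^\star}>1$ on the nonempty open set where $j$ is the only best alternative and $H>\mu^\star$.
\end{proof}

This is Theorem~3 of MMS. They leave the finiteness of $\WD$ implicit, but their statement has no meaning without it, and it does not follow from the two assumptions. For instance, the Kullback--Leibler divergence with polynomially tailed shocks gives $\Psi\equiv\infty$, and so $\WD\equiv\infty$ by Proposition~\ref{p:exist}.

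\section{Examples}\label{s:examples}

Both examples use the Kullback--Leibler divergence, for which $\phi(t)=t\log t-t+1$ and $\phi^*(z)=e^z-1$. Here $\Psi(u,\lambda,\mu)$ is finite exactly when $\lambda>0$ and $\EE_F[e^{H/\lambda}]<\infty$.

\begin{example}[No slack]
With nondegenerate normal shocks, $\Psi$ is finite exactly for $\lambda>0$. With independent standard Gumbel shocks, it is finite exactly for $\lambda>1$. Neither range has a smallest element, so $\sigma=0$ for every $u$ and every $\rho>0$.
\end{example}

\begin{example}[Positive slack]\label{ex:slack}
This is an instance of \citet[Prop.~3]{BC}. Let the shocks be independent, each with density proportional to $e^{-|y|}(1+|y|)^{-3}$, and fix $u\in\UU$. Assumptions~\ref{a:F} and~\ref{a:phi} are satisfied. We have $\Psi=\infty$ for $\lambda<1$, while $\EE_F[(1+|H|)e^H]<\infty$. Put $\mu_1=\log\EE_F[e^H]$ and $dG_1=e^{H-\mu_1}dF$. Then $\rho_1=D_\phi(G_1\|F)$ is finite, and we take $\rho>\rho_1$. The weight $t=e^{H-\mu_1}$ in \eqref{e:psi} gives
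\[
\Psi(u,\lambda,\mu)\ge\EE_{G_1}[H]+\lambda(\rho-\rho_1),
\]
with equality at $(\lambda,\mu)=(1,\mu_1)$. So $(1,\mu_1)$ solves \eqref{e:dual}, uniquely by Lemma~\ref{l:strict}, and $G^\star=G_1$. Theorem~\ref{t:wdz} yields
\[
\WD(u)-\EE_{G^\star}[H]=\rho-\rho_1>0.
\]
Thus part~(i) of Theorem~1 of MMS fails here as printed, while part~(ii) holds.
\end{example}

\section{Final Remarks}\label{s:final}

We have derived the robust WDZ theorem from the single formula \eqref{e:slope}, evaluated at a solution of the dual program. Moving the multipliers shows that $G^\star$ is feasible, and moving the utilities gives the gradient. Raising $\lambda$ slightly in each move keeps every expectation finite.

Strict convexity of $\phi^*$ enters only in demand inversion. Theorem~\ref{t:wdz} therefore also covers $\phi(t)=(t-1)^2/2$ on $t\ge0$, whose conjugate is constant for $z\le-1$ and which the assumptions of MMS exclude.

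\end{document}
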